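\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Trajectory-Preserving Hybrid Controller for Obstacle Avoidance\\ by Linear Systems of Rank at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a vehicle with linear dynamics, unconstrained inputs and a given locally Lipschitz globally stabilizing law, we construct a hybrid feedback that avoids known, pairwise disjoint compact convex obstacles and keeps the target globally asymptotically stable. The transfer matrix from input to position must have rank at least two, but the vehicle may be underactuated, non-minimum phase and of any relative degree. Outside an arbitrarily thin layer around the obstacles the given law is applied. If the controller is started in its nominal mode, the state there also coincides, at each time, with the state the vehicle would have had without obstacles. The result extends to nonconvex compact obstacles that disconnect no slice parallel to a subspace determined by the plant. The controller uses a timer and countably many modes, and it jumps at most three times. The rank condition is necessary: below rank two, some spherical obstacle makes these objectives infeasible.
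\end{abstract}

\section{Introduction}
A stabilizing controller is usually designed with no obstacles in mind and is then corrected near the obstacles, for instance by a repulsive potential \cite{khatib} or a barrier-function filter \cite{ames}. The correction should be confined to a small region, and it should not destroy convergence. Continuous time-invariant feedback cannot give global convergence around a bounded obstacle \cite{koditschek}. Barrier-function filters can even create stable spurious equilibria \cite{reis} and, for non-minimum-phase constraints, diverging solutions \cite{kiss}.

Hybrid feedback removes the topological obstruction \cite{sanfelice}. For a single integrator in $\R^n$, $n\ge2$, and one ball, Berkane, Bisoffi and Dimarogonas \cite[Thm.~1]{bbd} obtained safety, global asymptotic stability and \emph{semiglobal preservation}, meaning that the nominal law is used outside an arbitrarily thin layer. Later work on the single integrator covers ellipsoids \cite{bbd2}, short paths around a ball \cite{cheniouni}, planar nonconvex obstacles \cite{sawant2d} and unknown convex obstacles in any dimension \cite{sawantnd}. Higher-order models have been treated by backstepping from a fully actuated first stage \cite{wang,matias}. For linear systems with drift, the closest results are those of Braun, Kellett and Zaccarian \cite{braun18,braun21}, from whom the notion of semiglobal preservation comes. Their controllers avoid suitable neighborhoods of isolated unsafe points, and in \cite{braun18} the point must lie off the subspace of equilibria that the input can induce. To our knowledge, it has not been determined which linear plants can meet the three objectives of \cite{bbd} for an obstacle of prescribed size and location.

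We show that every linear plant whose input-to-position transfer matrix has rank $r\ge2$ can do so, for every locally Lipschitz stabilizing law and every locally finite family of disjoint compact convex obstacles that misses the target. Nonconvex obstacles are allowed under a connectivity condition on slices of the free space. We also achieve a fourth objective, which the controller of \cite{bbd} does not provide even for the single integrator: started in its nominal mode, the closed loop follows the nominal \emph{trajectory} exactly whenever it is outside the layer. Conversely, if $r\le1$, the four objectives are infeasible for some ball. When the obstacles are given in the full state space, already the three original objectives are. The slice condition, too, is close to necessary (Theorem~\ref{thm:converse}).

The idea is that, while the nominal position crosses an obstacle, the vehicle oscillates within the layer around the obstacle so that its \emph{average} position is the nominal one. A polynomial parametrization of the plant turns this oscillation into an exact trajectory that leaves no residual in any state, including unstable zero dynamics. The oscillation is an application of Gromov's convex integration \cite{gromov,eliashberg}; fast oscillating inputs for driftless systems appear in \cite{sussmann}. Assembling a feedback from tubes around open-loop trajectories follows the patchy and throw-and-catch designs \cite{ancona,prieur,throw}. This generality has a price. The obstacles must be known, the inputs can be large and oscillatory, and the three modes of \cite{bbd} are replaced by a timer and a countable set of modes.

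Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:problem} states the objectives. The controller is built in Section~\ref{sec:controller} and analyzed in Section~\ref{sec:main}, and Section~\ref{sec:example} gives formulas for a ball. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\B_\epsilon(c)$ for the closed ball of center $c$ and radius $\epsilon$, and $\overline{\mathcal A}$, $\mathcal A^\circ$ for the closure and interior of a set $\mathcal A$. Smooth means $C^\infty$, and $D:=d/dt$.

Let $A\in\R^{n\times n}$, $B\in\R^{n\times n_u}$ and $C\in\R^{d\times n}$. A \emph{trajectory} is a pair $(e,v)$ with $v$ locally integrable and $\dot e=Ae+Bv$. Let
\[
G(s):=C(sI-A)^{-1}B,\qquad r:=\rank G,
\]
where the rank is taken over the field of rational functions. We define the subspace of \emph{fast directions}
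\[
\E:=\Big\{\lim_{s\to\infty}G(s)h(s):\ h\text{ real rational},\ Gh\text{ proper}\Big\}\subset\R^d .
\]
Subspaces of this kind are classical in high-gain and singular control \cite{willems,hautus}. The next lemma is elementary linear systems theory, in the form that we need.

\begin{lemma}\label{lem:algebra}
One has $\dim\E=r$, and the following hold.
\begin{itemize}
\item[a)] If $r\ge1$, there are an integer $k\ge1$, a matrix $S\in\R^{r\times d}$ and polynomial matrices $X(s)$, $Y(s)$ with $r$ columns such that
\begin{gather}
(sI-A)X(s)=BY(s),\label{eq:param}\\
CX(s)=\sum_{i=0}^kN_is^i,\qquad N_kSz=z\quad\forall z\in\E.\label{eq:lead}
\end{gather}
\item[b)] There is $L>0$ such that every trajectory with $e(0)=0$ satisfies, for $t\in[0,1]$,
\begin{equation}\label{eq:slow}
\dist(Ce(t),\E)\le L\int_0^t\|Ce(t')\|\,dt'.
\end{equation}
\end{itemize}
\end{lemma}

In particular, $\E=\R^d$ if $r=d$. If $C=I$, then $r=\rank B$ and $\E=\im B$, because $sG(s)\to B$. We also use a standard topological fact.

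\begin{lemma}\label{lem:mv}
Let $V,W$ be open sets with $V\cup W=\R^r$. If two points of $V\cap W$ are joined by a path in $V$ and by a path in $W$, then they are joined by a path in $V\cap W$.
\end{lemma}

Finally, hybrid systems
\[
\dot\chi=\mathbf F(\chi),\ \ \chi\in\F,\qquad \chi^+\in\mathbf J(\chi),\ \ \chi\in\J,
\]
their solutions and their stability are understood as in \cite{goebel}.

\section{Problem Formulation}\label{sec:problem}
The vehicle has state $x\in\R^n$, position $Cx\in\R^d$ and dynamics
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad u\in\R^{n_u},
\end{equation}
where $C$ has full row rank. A nominal law $\kappa_0$ is given.

\begin{assumption}\label{ass:nominal}
The map $\kappa_0$ is locally Lipschitz, and the origin is a globally asymptotically stable equilibrium of $\dot x=f(x):=Ax+B\kappa_0(x)$.
\end{assumption}

We denote the flow of $f$ by $\phi_t$. The \emph{obstacle} is a closed set $\Ob\subset\R^d$ with $0\notin\Ob$, which may have many components. The set of free states is
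\[
\X:=\{x\in\R^n: Cx\notin\Ob\}.
\]
A \emph{layer} is any open set $\U\supset\Ob$ with $0\notin\overline\U$. Given a layer, however thin, we seek a controller such that:
\begin{itemize}
\item[i)] solutions starting in $\X$ exist for all $t\ge0$ and stay in $\X$;
\item[ii)] the origin is asymptotically stable and attracts all of $\X$;
\item[iii)] $u=\kappa_0(x)$ whenever $Cx\notin\U$;
\item[iv)] at each $t\ge0$, either $x(t)=\phi_t(x(0))$, or both $Cx(t)$ and $C\phi_t(x(0))$ belong to $\U$.
\end{itemize}
Objectives i)--iii) are those of \cite{bbd}, where $A=0$, $B=C=I$, $\kappa_0(x)=-k_0x$ and $\Ob$ is a ball. We call iv) \emph{trajectory preservation}. It says that the vehicle enters and leaves $\U$ at the nominal times and in the nominal states, so the obstacle causes no delay and no transient after it has been passed.

\begin{assumption}\label{ass:slices}
One has $r\ge2$, the set $\Ob$ contains no half-line with direction in $\E$, and the slice $(p+\E)\setminus\Ob$ is connected for each $p\in\R^d$.
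\end{assumption}

\begin{lemma}\label{lem:cases}
Assumption~\ref{ass:slices} holds in each of these cases:
\begin{itemize}
\item[a)] $r\ge2$ and $\Ob$ is the union of a locally finite family of pairwise disjoint compact convex sets;
\item[b)] $r=d\ge2$, $\Ob$ is compact and $\R^d\setminus\Ob$ is connected.
\end{itemize}
\end{lemma}

In the setting of \cite{bbd} one has $r=n$, so Assumption~\ref{ass:slices} reduces to the condition $n\ge2$ imposed there.

\section{Proposed Hybrid Control Algorithm}\label{sec:controller}
In this section Assumptions~\ref{ass:nominal}--\ref{ass:slices} hold and a layer $\U$ is fixed. Since \eqref{eq:plant} is linear, any trajectory $(e,v)$ can be added to a nominal one. We look for trajectories that vanish outside a bounded time interval and move the position out of $\Ob$. We call them \emph{maneuvers}.

The first step is geometric: each nominal position in the obstacle is written as the mean of a loop in $\U\setminus\Ob$. This is a one-parameter version of the loop construction of convex integration \cite{gromov,eliashberg}, with the loops confined to the layer.

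\begin{lemma}\label{lem:loops}
Let $p:[0,T]\to\R^d$ be continuous, with $p(0),p(T)\notin\Ob$. There are a compact set $Z$ with $p^{-1}(\Ob)\subset Z\subset(0,T)$ and a smooth map $\gamma:\R^2\to\E$ such that $\gamma(t,\cdot)$ is $1$-periodic with zero mean, $\gamma(t,\cdot)=0$ for $t\notin Z$, and
\begin{equation}\label{eq:loops}
p(t)\in\U,\quad p(t)+\gamma(t,\theta)\in\U\setminus\Ob\quad\forall t\in Z,\ \theta\in\R.
\end{equation}
\end{lemma}

The second step makes the plant run through these loops at a high frequency $\omega$. Integrate $S\gamma$ $k$ times with respect to $\theta$, each time taking the primitive with zero mean, and call the result $\Gamma(t,\theta)$. Set
\begin{equation}\label{eq:maneuver}
w(t):=\omega^{-k}\Gamma(t,\omega t),\quad e:=X(D)w,\quad v:=Y(D)w.
\end{equation}

\begin{lemma}\label{lem:maneuver}
The pair $(e,v)$ is a smooth trajectory that vanishes outside $Z$. For all large $\omega$, one has $p(t)+Ce(t)\notin\Ob$ on $[0,T]$ and $p(t)+Ce(t)\in\U$ on $Z$.
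\end{lemma}

Since $e$ is obtained from $w$ by differentiation only, the whole state returns to its nominal value, wherever the zeros of the plant lie.

The third step selects a library of maneuvers. By stability of the origin, there is an open ball $\mathcal N$ centered at $0$ such that $C\phi_t(x)\notin\overline\U$ for all $x\in\mathcal N$ and $t\ge0$. Let
\[
\X_\U:=\{x\in\X:Cx\in\overline\U\}.
\]

\begin{lemma}\label{lem:library}
There is a set $\M\subset\{1,2,\dots\}$ and, for each $m\in\M$, a point $x_m$, numbers $\rho_m,T_m>0$, a compact set $Z_m\subset(0,T_m)$ and a smooth trajectory $(e_m,v_m)$ vanishing outside $Z_m$, with the following properties. The balls $\B_{\rho_m}(x_m)$ cover $\X_\U$, and each compact subset of $\X$ meets only finitely many of them. For all $\xi\in\B_{2\rho_m}(x_m)$,
\begin{subequations}\label{eq:lib}
\begin{align}
&C(\phi_\tau(\xi)+e_m(\tau))\notin\Ob&&\forall\tau\in[0,T_m],\label{eq:libA}\\
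&C\phi_\tau(\xi),\ C(\phi_\tau(\xi)+e_m(\tau))\in\U&&\forall\tau\in Z_m,\label{eq:libB}\\
&\phi_{T_m}(\xi)\in\mathcal N.\label{eq:libC}
\end{align}
\end{subequations}
\end{lemma}

The controller state consists of a mode $m\in\M\cup\{0\}$ and a timer $\tau\in[0,T_m]$. Mode $0$ is the \emph{stabilization} (nominal) mode, for which we put $T_0:=0$, $e_0:=0$ and $v_0:=0$. The modes $m\in\M$ are \emph{avoidance} modes. The closed loop is
\begin{subequations}\label{eq:hs}
\begin{equation}\label{eq:law}
u=\kappa(x,\tau,m):=\kappa_0\big(x-e_m(\tau)\big)+v_m(\tau),
\end{equation}
\begin{align}
&\left\{\begin{aligned}\dot x&=Ax+B\kappa(x,\tau,m)\\ \dot\tau&=\min(m,1),\quad \dot m=0\end{aligned}\right.&&(x,\tau)\in\F_m,\\
&\left\{\begin{aligned}x^+&=x,\quad\tau^+=0\\ m^+&\in\mathbf M(x,m)\end{aligned}\right.&&(x,\tau)\in\J_m.
\end{align}
With $\Phi_m(\xi,\tau):=(\phi_\tau(\xi)+e_m(\tau),\tau)$, its sets are, for $m\in\M$,
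\begin{align}
\F_0&:=\{x:Cx\notin\U\}\times\{0\},\qquad\J_0:=\X_\U\times\{0\},\\
\F_m&:=\Phi_m\big(\B_{2\rho_m}(x_m)\times[0,T_m]\big),\\
\J_m&:=(\X\times[0,T_m])\setminus\Phi_m\big(\B^\circ_{2\rho_m}(x_m)\times[0,T_m)\big),
\end{align}
and the mode is updated by
\begin{align}
\mathbf M(x,0)&:=\{m'\in\M:x\in\B_{\rho_{m'}}(x_{m'})\},\label{eq:select}\\
\mathbf M(x,m)&:=\{0\},\qquad m\in\M.
\end{align}
\end{subequations}

The stabilization mode cannot flow inside the layer, so a maneuver is selected before the vehicle moves in it. During the maneuver, \eqref{eq:law} applies the nominal feedback to the shifted state $x-e_m(\tau)$, which therefore obeys
\begin{equation}\label{eq:ghost}
\tfrac{d}{dt}\big(x-e_m(\tau)\big)=f\big(x-e_m(\tau)\big).
\end{equation}
The set $\F_m$ is a tube in which the maneuver is known to be safe. A state found outside the tube, because of a disturbance or a wrong initialization, causes a return to mode $0$. The two radii $\rho_m$ and $2\rho_m$ provide the hysteresis.

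\section{Main Result}\label{sec:main}
With all unions taken over $m\in\M\cup\{0\}$, let
\begin{gather*}
\F:=\bigcup\F_m\times\{m\},\qquad\J:=\bigcup\J_m\times\{m\},\\
\K:=\bigcup\X\times[0,T_m]\times\{m\},\qquad\mathcal A:=\{(0,0,0)\}.
\end{gather*}
The closed loop has the regularity on which the robustness theory of hybrid systems on open state spaces rests \cite{goebelteel}.

\begin{lemma}\label{lem:hbc}
One has $\F\cup\J=\K$, and $\F$, $\J$ are closed relative to the open set $\X\times\R^2$. The flow map is continuous on $\F$. On $\J$, the jump map is outer semicontinuous and locally bounded, and its values are nonempty subsets of $\K$.
\end{lemma}

As $x$ does not change at jumps, we write it as a function of ordinary time only.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:nominal}--\ref{ass:slices} hold and let $\U$ be any layer. Then system \eqref{eq:hs} has the following properties.
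\begin{itemize}
\item[i)] Each maximal solution starting in $\K$ is defined for all $t\ge0$, stays in $\K$, and jumps at most three times.
\item[ii)] The set $\mathcal A$ is stable and attracts every solution starting in $\K$.
\item[iii)] $\kappa(x,\tau,m)=\kappa_0(x)$ at each point of $\F$ with $Cx\notin\U$.
\item[iv)] Each solution starting in mode $0$ satisfies, at each $t\ge0$, either $x(t)=\phi_t(x(0))$ or $Cx(t),C\phi_t(x(0))\in\U$. Its input is continuous in time.
\end{itemize}
Moreover, the solutions starting in mode $0$ from a given compact subset of $\X$ use only finitely many modes.
\end{theorem}

The next theorem shows how far Assumption~\ref{ass:slices} is necessary. It concerns all locally integrable inputs, so it is not tied to a class of controllers.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:nominal} hold.
\begin{itemize}
\item[a)] If $r\le1$, there are a ball $\Ob\not\ni0$, a layer and a free initial state from which no input meets objectives i) and iv).
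\item[b)] If $C=I$ and $\rank B\le1$, there are a ball $\Ob\not\ni0$, a layer and a free initial state from which no input meets objectives i) and iii) and gives $x(t)\to0$.
\item[c)] Let $\Ob$ be compact, and suppose that two points $p_0,p_1\notin\Ob$ lie in different connected components of $(p_0+\E)\setminus\Ob^\circ$. Then there are a layer, a nominal law $u=Kx+H\zeta$, $\dot\zeta=F\zeta$, with $A+BK$ and $F$ Hurwitz, and an initial condition $(x(0),\zeta(0))$ with $x(0)\in\X$, from which no input meets objectives i) and iv) relative to that law.
\end{itemize}
\end{theorem}

Thus, under Assumption~\ref{ass:nominal}, objectives i)--iv) can be met for all balls missing the origin and all layers \emph{if and only if} $r\ge2$. For $C=I$ the same equivalence holds for the original objectives i)--iii).

Theorem~\ref{thm:main} also covers dynamic nominal laws such as the one in item c): append $\dot\zeta=u'$ to the plant, which leaves $r$ and $\E$ unchanged. For compact obstacles and $r\ge2$, the sufficient condition of Theorem~\ref{thm:main} is that the free points of each slice be connected in it outside $\Ob$. By item c), a result valid for all such laws requires that they be connected in it outside $\Ob^\circ$. We do not settle the borderline cases between these two conditions.

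\subsection{Proof of Theorem~\ref{thm:main}}
The solutions can be described completely.

\begin{lemma}\label{lem:solutions}
For a maximal solution starting at $(x_0,0,0)\in\K$, one of the following holds.
\begin{itemize}
\item[a)] It never jumps, and $x(t)=\phi_t(x_0)$ for all $t\ge0$.
\item[b)] It jumps exactly twice, to a mode $m\in\M$ at a time $t_1\ge0$ and back to mode $0$ at time $t_1+T_m$. Moreover, $\phi_{t_1}(x_0)\in\B_{\rho_m}(x_m)$ and
\begin{equation}\label{eq:solution}
x(t)=\phi_t(x_0)+e_m(t-t_1)\qquad\forall t\ge0.
\end{equation}
\end{itemize}
A maximal solution starting in $\K$ in a mode $m\in\M$ jumps to a point of $\X\times\{0\}\times\{0\}$ no later than at time $T_m$.
\end{lemma}

By Lemma~\ref{lem:solutions}, maximal solutions exist for all $t\ge0$ and jump at most three times. They flow only in the sets $\F_m\times\{m\}$, which are closed and contained in $\K$, and their jumps end in $\K$. This proves item i).

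For item ii), every maximal solution eventually follows a trajectory of $f$ in mode $0$, so it converges to $\mathcal A$. A point of $\K$ close enough to $\mathcal A$ has $m=0$, $\tau=0$ and $x\in\mathcal N$. The solution from such a point never meets $\J$, so stability is inherited from Assumption~\ref{ass:nominal}.

Item iii) is clear for $m=0$. Let $m\in\M$, $(x,\tau)\in\F_m$ and $Cx\notin\U$. Then $\tau\notin Z_m$ by \eqref{eq:libB}. Hence $e_m(\tau)=0$ and $v_m(\tau)=0$, and \eqref{eq:law} gives $u=\kappa_0(x)$.

Item iv) is clear in case a) of the lemma. In case b), if $x(t)\ne\phi_t(x_0)$, then $t-t_1\in Z_m$ by \eqref{eq:solution}. Both positions then lie in $\U$, by \eqref{eq:libB} with $\xi=\phi_{t_1}(x_0)$. The input equals $\kappa_0(\phi_t(x_0))+v_m(t-t_1)$, which is continuous.

Lastly, let $\mathcal D\subset\X$ be compact. By Assumption~\ref{ass:nominal}, the nominal trajectories from $\mathcal D$ stay in a compact set $\mathcal D'$. The first jump can occur only in $\mathcal D\cup\{x\in\mathcal D':Cx\notin\U\}$. This is a compact subset of $\X$, so it meets finitely many of the balls in \eqref{eq:select}. \hfill$\square$

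\begin{remark}
Objective i) concerns the open free set, both here and in \cite{bbd}, but \cite[Thm.~1]{bbd} also admits initial positions on the sphere. For general plants this is impossible, as a double integrator touching the ball with inward velocity shows. For the single integrator with $\Ob=\B_\epsilon(c)$ and $\U=\B^\circ_{\epsilon'}(c)$, one more mode recovers it.

Choose $\epsilon<\epsilon_1<\epsilon_2<\epsilon'$ and add the sphere to all jump sets. The new mode applies $u=x-c$ for $\epsilon\le\|x-c\|\le\epsilon_2$ and jumps to mode $0$ for $\|x-c\|\ge\epsilon_2$. Mode $0$ jumps to the new mode for $\|x-c\|\le\epsilon_1$, and uses \eqref{eq:select} only on the compact shell $\epsilon_1\le\|x-c\|\le\epsilon'$, so finitely many maneuvers suffice. A solution in the new mode moves outward and reaches mode $0$ in finite time with $\|x-c\|>\epsilon_1$, after which Lemma~\ref{lem:solutions} applies. Hence objectives i)--iii) hold on the closed exterior of the ball, and iv) holds from mode $0$ when $\|x(0)-c\|>\epsilon_1$.
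\end{remark}

\subsection{Proof of Theorem~\ref{thm:converse}}
Suppose first that $r=0$, so that the input does not affect the position. A nominal trajectory with $Cx(0)\ne0$ passes through a position $c\notin\{0,Cx(0)\}$, and a small ball around $c$ cannot be avoided. This proves a) and b) for $r=0$, and c) is then vacuous. Let $r\ge1$ from now on. Every state can be driven to the origin asymptotically, so $(A,B)$ is stabilizable. Fix $K$ such that $A_K:=A+BK$ is Hurwitz.

\emph{Item a).} Let the unit vector $a$ span $\E$, and put $\Pi:=I-aa^\top$. Take a nominal trajectory $\xi$ along which $a^\top C\xi$ is initially nonzero. This function tends to zero, so at some positive time both it and its derivative are nonzero. Shift that time to $0$, and let $c:=C\xi(0)\ne0$ and $\nu:=C\dot\xi(0)$. Since $a^\top\nu\ne0$, there are $\sigma,\lambda>0$ with
\[
\sigma\|\Pi\nu\|<1<\lambda<\sigma\|\nu\|.
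\]
For small $\epsilon>0$, let $\Ob:=\B_\epsilon(c)$ and $\U:=\B^\circ_{\lambda\epsilon}(c)$, and start the plant at time $-\sigma\epsilon$ in the state $\xi(-\sigma\epsilon)$. Uniformly for $|t|\le\sigma\epsilon$, one has $C\xi(t)=c+t\nu+o(\epsilon)$. In particular $C\xi(\pm\sigma\epsilon)\notin\U$.

Suppose that $x$ meets iv), and let $e:=x-\xi$. Then $e(\pm\sigma\epsilon)=0$ and $\|Ce\|\le2\lambda\epsilon$. By \eqref{eq:slow}, $\|\Pi Ce(t)\|\le4L\sigma\lambda\epsilon^2$ for $|t|\le\sigma\epsilon$. The function $a^\top(Cx-c)$ has opposite signs at $t=\pm\sigma\epsilon$, so it vanishes at some time in between. At that time
\[
\|Cx-c\|=\|\Pi(Cx-c)\|\le\sigma\epsilon\|\Pi\nu\|+o(\epsilon)<\epsilon,
\]
where the $o(\epsilon)$ term does not depend on the input. Hence i) fails.

\emph{Item b).} We place the ball so that it traps the vehicle near an equilibrium induced by the input, the kind of point excluded in \cite{braun18}. Choose $x_e\neq0$ with $A_Kx_e\in\im B$. Then $b:=-f(x_e)$ lies in $\im B$. It is nonzero by Assumption~\ref{ass:nominal}, so it spans $\im B$. Let $P\succ0$ solve $A_K^\top P+PA_K=-I$, and set
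\[
h:=\frac{Pb}{\|Pb\|},\quad\beta:=h^\top b>0,\quad\epsilon:=\frac{\|x_e\|}4,\quad c:=x_e-\epsilon h.
\]
Write $z:=x-x_e=y+\lambda b$ with $y^\top Pb=0$, and let
\[
g:=\|x-c\|^2-\epsilon^2=\|z\|^2+2\epsilon\beta\lambda.
\]
Take $\Ob:=\{g\le0\}$ and $\U:=\{g<\delta^2\}$, with $\delta\in(0,\epsilon)$ small. The derivative of $g$ along $f$ equals $-2\epsilon\beta$ at $z=0$, so it is negative for $\|z\|\le\delta$.

Start with $y=0$ and with $\lambda>0$ so small that $\|z\|<\delta$ and $0<g<\delta^2$. Suppose that i) and iii) hold, and consider an initial time interval on which $\|z\|\le\delta$. There $g>0$ by i). Also $g\le\delta^2$, since iii) makes $g$ decrease whenever $g>\delta^2$. Hence $|\lambda|\le\delta^2/(2\epsilon\beta)$. For every input, $\dot z-A_Kz$ is a multiple of $b$, so
\[
\tfrac d{dt}\,y^\top Py=-\|y\|^2+2\lambda y^\top PA_Kb\le-\|y\|^2+c_1\delta^2\|y\|.
\]
It follows that $y^\top Py\le\|P\|c_1^2\delta^4$, and so $\|z\|\le c_2\delta^2$. The constants $c_1,c_2$ depend neither on $\delta$ nor on the input. If $c_2\delta<1$, then $\|z\|$ never reaches $\delta$. Since $\delta<\|x_e\|$, the state does not tend to the origin.

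\emph{Item c).} Choose a bounded layer with $p_0,p_1\notin\overline\U$, and $x_0$ with $Cx_0=p_0$. For $T\in(0,1]$, let
\begin{align*}
w_T(t)&:=\frac{t^{k+1}\exp(-t)}{(k+1)!\,T}\,S(p_1-p_0),\\
\xi_T(t)&:=\exp(A_Kt)x_0+X(D)w_T(t).
\end{align*}
By \eqref{eq:param}, $\xi_T$ solves \eqref{eq:plant} with $u=K\xi_T+(Y(D)-KX(D))w_T$. The last term is $\exp(-t)$ times a polynomial vector. It is therefore an output $H\zeta$ of a system $\dot\zeta=F\zeta$ whose only eigenvalue is $-1$, and $\xi_T$ is a nominal trajectory for a law of the stated form. By \eqref{eq:lead}, $C\xi_T(0)=p_0$ and
\[
C\xi_T(t)=p_0+(t/T)(p_1-p_0)+O(T),\qquad t\in[0,T].
\]

Suppose that for every $T$ some solution $x_T$ from $\xi_T(0)$ meets i) and iv). Then $\|C(x_T-\xi_T)\|$ is at most the diameter of $\U$, and $x_T(T)=\xi_T(T)$ for small $T$. The sets $Cx_T([0,T])$ are compact, connected, uniformly bounded and disjoint from $\Ob$. By \eqref{eq:slow}, they lie within $O(T)$ of $p_0+\E$. Along some sequence $T\to0$ they converge in the Hausdorff metric to a compact connected set. This set contains $p_0$ and $p_1$ and lies in $(p_0+\E)\setminus\Ob^\circ$, a contradiction. \hfill$\square$

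\section{Examples}\label{sec:example}
For $\Ob=\B_\epsilon(c)$, $\U=\B^\circ_{\epsilon'}(c)$ and a smooth nominal path $p$, the loops of Lemma~\ref{lem:loops} can be written down. Identify a plane in $\E$ with $\mathbb C$, and split $p(t)-c=z(t)+y(t)$, with $z$ in this plane and $y$ orthogonal to it. We may assume that $z$ does not vanish. Indeed, a smooth planar curve has empty interior, so this is achieved by an arbitrarily small shift of $c$, with $\epsilon$ increased and $\epsilon'$ decreased by the size of the shift. Let
\begin{equation}\label{eq:bessel}
\gamma(t,\theta):=z(t)\left(\frac{\exp(\mathrm i\,\alpha(t)\sin2\pi\theta)}{J_0(\alpha(t))}-1\right),
\end{equation}
where $J_0$ is the Bessel function of order zero and $\alpha(t)\in[0,j_0)$, with $j_0\approx2.405$ its first positive zero. The numerator has mean $J_0(\alpha(t))$, so $\gamma$ has zero mean. Moreover,
\[
\|p+\gamma-c\|^2=\|y\|^2+|z|^2/J_0(\alpha)^2
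\]
does not depend on $\theta$. For $p(t)\in\U$, the values of $\alpha$ that put this quantity in $(\epsilon^2,\epsilon'^2)$ form a nonempty interval, which contains $0$ if $p(t)\notin\Ob$. A partition of unity in $t$ then gives a smooth admissible $\alpha$, supported in the times $t\in(0,T)$ with $p(t)\in\U$. The vehicle swings along a circular arc around the ball.

As an underactuated example, take $C=I$ and
\[
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_1,
\]
with $\kappa_0(x)=(-2x_1-x_3,-x_2)$. Here $\E$ is the $(x_1,x_2)$-plane, $k=1$, and \eqref{eq:maneuver} becomes $e=(\dot w_1,\dot w_2,w_1)$, $v=\ddot w$. Thus
\[
e(t)=\big(\gamma(t,\omega t),0\big)+\omega^{-1}\big(\partial_t\Gamma,\Gamma_1\big)(t,\omega t).
\]
A frequency is admissible once the last term is smaller than the distance from the loops to the boundary of $\U\setminus\Ob$. Theorem~\ref{thm:main} applies to every ball that misses the origin, including those that meet the plane $x_1=0$ of induced equilibria.

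As a non-minimum-phase example, take $\ddot q=u$ in $\R^2$ with position $q-\dot q$, so that $G(s)=(1-s)s^{-2}I$ and $r=d=2$. Theorem~\ref{thm:main} applies to every compact obstacle that misses the origin and has a connected complement. Every maneuver has the form $e=(w,\dot w)$ with $w$ compactly supported, and hence
\[
\int\exp(-t)\,Ce(t)\,dt=-\int\tfrac d{dt}\big(\exp(-t)w(t)\big)\,dt=0.
\]
Each component of the deviation from the nominal position must therefore change sign, unless it vanishes identically. For this plant, some back-and-forth motion is forced by objective iv) itself.

\appendix
This appendix contains the proofs of the lemmas.

\subsubsection{Proof of Lemma~\ref{lem:algebra}}
If $r=0$, then $G=0$, $\E=\{0\}$ and $Ce\equiv0$ in b). Let $r\ge1$, and let $G_1$ consist of $r$ independent columns of $G$. The degree of a rational function is that of its numerator minus that of its denominator. Let $S$ select $r$ rows for which $\det(SG_1)$ is nonzero and of largest degree. Put $R:=G_1(SG_1)^{-1}$. By Cramer's rule, each nonzero entry of $R$ is, up to sign, an $r\times r$ minor of $G_1$ divided by $\det(SG_1)$. So $R$ is proper, and we let $R_\infty$ be its limit at infinity.

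One has $SR=I$, and $R$ and $G$ have the same column space. Hence $R=GQ$ for a rational matrix $Q$, and $G=RSG$. The first identity gives $\im R_\infty\subset\E$. If $Gh$ is proper with limit $z$, the second gives $z=R_\infty Sz$. Thus $\E=\im R_\infty$, which has dimension $r$ because $SR_\infty=I$.

For a), choose a monic polynomial $\pi$ of degree $k\ge1$ such that $Y:=\pi Q$ and $X:=\pi(sI-A)^{-1}BQ$ are polynomial. Then \eqref{eq:param} holds, and $CX=\pi R$ has degree $k$ and leading coefficient $N_k=R_\infty$.

For b), let $g_R$ be the impulse response of the strictly proper matrix $R-R_\infty$. The identity $G=RSG$ gives $Ce=R_\infty SCe+g_R*(SCe)$ for each trajectory with $e(0)=0$. The first term lies in $\E$, and $g_R$ is bounded on $[0,1]$. This gives \eqref{eq:slow}.

\subsubsection{Proof of Lemma~\ref{lem:mv}}
In the exact Mayer--Vietoris sequence \cite[Sec.~2.2]{hatcher}
\[
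H_1(\R^r)\to H_0(V\cap W)\to H_0(V)\oplus H_0(W)
\]
the first group is zero, so the second map is injective. By hypothesis, it sends the difference of the classes of the two points to zero. The points thus lie in one path component of $V\cap W$.

\subsubsection{Proof of Lemma~\ref{lem:cases}}
Case b) is immediate, since $\E=\R^d$. In case a), local finiteness implies that a connected subset of $\Ob$ lies in one member of the family. So $\Ob$ contains no half-line.

Identify $p+\E$ with $\R^r$, and let $O_i$ be the nonempty intersections of the members with it. The set $\R^r\setminus O_i$ is connected: each of its points lies on a half-line that misses $O_i$, and large spheres are connected since $r\ge2$. By local finiteness, $O_i$ has an open convex neighborhood $V_i$ that misses the other $O_j$. Lemma~\ref{lem:mv}, applied to $V_i$ and $\R^r\setminus O_i$, shows that $V_i\setminus O_i$ is path connected. The segment between two free points meets finitely many $O_i$, in disjoint closed subsegments. Replacing slightly larger subsegments by paths in $V_i\setminus O_i$ gives a free path.

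\subsubsection{Proof of Lemma~\ref{lem:loops}}
The compact set $p^{-1}(\Ob)$ lies in the open set $p^{-1}(\U)\cap(0,T)$. It is therefore covered by the interiors of finitely many disjoint compact intervals contained in that open set. Let $Z$ be their union. It suffices to construct $\gamma$ on one such interval $I$, with $\gamma=0$ near its endpoints. Note that $p(t)\in\U$ on $I$, and $p(t)\notin\Ob$ near the endpoints.

\textit{(i) Admissible displacements.} For $t\in I$, let
\begin{align*}
V_t&:=\{z\in\E:p(t)+z\in\U\},\\
W_t&:=\{z\in\E:p(t)+z\notin\Ob\}.
\end{align*}
Let $\Omega_t$ be the intersection of $W_t$ with the path component of $0$ in $V_t$. We need three properties of these sets.

First, $\Omega:=\{(t,z):z\in\Omega_t\}$ is open in $I\times\E$. Indeed, a path from $0$ to $z$ in $V_s$ is compact. It therefore lies in $V_t$ for $t$ near $s$, together with a small ball around $z$.

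Second, $\Omega_t$ is path connected. This follows from Lemma~\ref{lem:mv}, since $V_t\cup W_t=\E$ and the open set $W_t$ is connected by Assumption~\ref{ass:slices}.

Third, $\Omega_t$ contains a positive multiple of each nonzero $a\in\E$. Indeed, $\lambda_0:=\inf\{\lambda>0:\lambda a\in W_t\}$ is finite, as $\Ob$ contains no half-line with direction $a$. The segment from $p(t)$ to $p(t)+\lambda_0a$ lies in $\Ob\cup\{p(t)\}\subset\U$. A slightly longer segment still lies in $\U$, and it contains a point $p(t)+\lambda a\notin\Ob$ with $\lambda>0$.

\textit{(ii) A base point.} We construct a continuous $\beta:I\to\E$ with $\beta(t)\in\Omega_t$ and $\beta=0$ near the endpoints. By openness of $\Omega$ and compactness of $I$, there are a partition $s_0<\dots<s_l$ of $I$ and points $z_1,\dots,z_l$ with $z_i\in\Omega_t$ for $t\in[s_{i-1},s_i]$. After subdividing the first and last intervals, we may take $z_1=z_l=0$. For $1\le i<l$, join $z_i$ to $z_{i+1}$ by a path in $\Omega_{s_i}$. This path lies in $\Omega_t$ for all $t$ in a short interval $[s_i,s_i']$ with $s_i<s_i'<s_{i+1}$. Let $\beta$ run through it on $[s_i,s_i']$ and equal $z_{i+1}$ on $[s_i',s_{i+1}]$. Put $\beta=0$ on $[s_0,s_1]$.

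\textit{(iii) Convex combinations.} Fix an interior point $s$ of $I$. Choose $a_1,\dots,a_{2r}\in\Omega_s$ that are positive multiples of the vectors of a basis of $\E$ and of their negatives. They span $\E$ affinely, and $0$ is a convex combination of them with positive weights. For $t$ near $s$, there are thus continuous weights $\lambda_j(t)>0$ with sum one and $\sum_j\lambda_j(t)a_j=\beta(s)-\beta(t)$. Choose paths $\ell_j:[0,1]\to\E$ such that $\beta(s)+\ell_j$ runs from $\beta(s)$ to $a_j$ in $\Omega_s$. For $t$ in a neighborhood of $s$, whose closure we take to miss the endpoints of $I$,
\[
\beta(t)+\ell_j([0,1])\subset\Omega_t,\qquad\beta(t)+\sum_j\lambda_j(t)\ell_j(1)=0.
\]
Near an endpoint of $I$, the same relations hold with the single path $\ell\equiv0$ and weight one.

Multiply the weights by a finite partition of unity subordinate to these neighborhoods, and renumber. We obtain paths $\ell_1,\dots,\ell_N$ with $\ell_j(0)=0$, and continuous weights $\mu_j\ge0$ on $I$ with sum one, such that
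\begin{equation}\label{eq:mean}
\beta(t)+\sum_{j=1}^N\mu_j(t)\ell_j(1)=0\qquad\forall t\in I,
\end{equation}
and such that the compact set
\[
\Lambda:=\bigcup_j\{p(t)+\beta(t)+\ell_j(\sigma):t\in\supp\mu_j,\ \sigma\in[0,1]\}
\]
lies in $\U\setminus\Ob$. Near the endpoints, only zero paths have nonzero weight. Fix $\eta>0$ such that the closed $3\eta$-neighborhood of $\Lambda$ lies in $\U\setminus\Ob$.

\textit{(iv) The loops.} Let $\theta_0:=0$ and $\theta_j:=\mu_1+\dots+\mu_j$. For $h>0$ and $\theta\in[0,1]$, define
\begin{align*}
\sigma_j(t,\theta)&:=\max\big\{0,\min\{1,h(\theta-\theta_{j-1}(t)),h(\theta_j(t)-\theta)\}\big\},\\
\gamma_0(t,\theta)&:=\beta(t)+\sum_j\ell_j(\sigma_j(t,\theta)).
\end{align*}
At each $(t,\theta)$ at most one $\sigma_j$ is nonzero, and then $\mu_j(t)>0$. Hence $p(t)+\gamma_0(t,\theta)\in\Lambda$. The map $\gamma_0$ equals $\beta(t)$ at $\theta=0,1$ and vanishes near the endpoints of $I$. It thus extends to a uniformly continuous map on $\R^2$ that is periodic in $\theta$ and zero for $t\notin I$.

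The function $\sigma_j(t,\cdot)$ differs from the indicator of $[\theta_{j-1}(t),\theta_j(t)]$ on a set of length at most $2/h$. By \eqref{eq:mean}, the mean of $\gamma_0(t,\cdot)$ has norm at most $(4N/h)\max_{j,\sigma}\|\ell_j(\sigma)\|$. Choose $h$ so that this is at most $\eta$. Mollification gives a smooth periodic $\gamma_1$, within $\eta$ of $\gamma_0$, whose support in $t$ lies in the interior of $I$. Then
\[
\gamma(t,\theta):=\gamma_1(t,\theta)-\int_0^1\gamma_1(t,\theta')\,d\theta'
\]
has zero mean and is within $3\eta$ of $\gamma_0$. This gives \eqref{eq:loops}.

\subsubsection{Proof of Lemma~\ref{lem:maneuver}}
A periodic function with zero mean has a unique periodic primitive with zero mean. Hence $\Gamma$ is smooth, periodic in $\theta$ and zero for $t\notin Z$, and $\partial_\theta^k\Gamma=S\gamma$. All its derivatives are bounded. By \eqref{eq:param}, $(e,v)$ is a trajectory. It vanishes on the open set $\R\setminus Z$ because $w$ does. For $0\le i\le k$, uniformly in $t$,
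\[
D^iw(t)=\omega^{i-k}\,\partial_\theta^i\Gamma(t,\omega t)+O(\omega^{i-k-1}).
\]
By \eqref{eq:lead}, it follows that $Ce(t)=\gamma(t,\omega t)+O(1/\omega)$. The points $p(t)+\gamma(t,\theta)$ with $t\in Z$ form a compact subset of the open set $\U\setminus\Ob$. For large $\omega$, therefore, $p(t)+Ce(t)\in\U\setminus\Ob$ on $Z$. On $[0,T]\setminus Z$ one has $p(t)+Ce(t)=p(t)\notin\Ob$.

\subsubsection{Proof of Lemma~\ref{lem:library}}
Let $\bar x\in\X_\U$, and choose $T>0$ with $\phi_T(\bar x)\in\mathcal N$. Lemmas~\ref{lem:loops}--\ref{lem:maneuver}, applied to $p(t)=C\phi_t(\bar x)$, give $Z$ and $(e,v)$ for which \eqref{eq:lib} holds at $\xi=\bar x$. These are open conditions imposed on compact sets of times. They therefore hold on $\B_{2\rho}(\bar x)$ for all small $\rho>0$.

Write the open set $\X$ as a union of compact sets $\mathcal D_i\subset\mathcal D_{i+1}^\circ$, with $\mathcal D_i=\emptyset$ for $i\le0$. The set $\X_\U\cap(\mathcal D_i\setminus\mathcal D_{i-1}^\circ)$ is compact. Cover it by finitely many balls $\B_\rho(\bar x)$ as above, centered in it and small enough to miss $\mathcal D_{i-2}$. The resulting family is at most countable and covers $\X_\U$. A compact subset of $\X$ lies in some $\mathcal D_j$, so it meets only balls chosen for $i\le j+1$.

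\subsubsection{Proof of Lemma~\ref{lem:hbc}}
The set $\F_0$ is closed, $\J_0$ is relatively closed, and their union is $\X\times\{0\}$. For $m\in\M$, the set $\F_m$ is compact and lies in $\X\times[0,T_m]$ by \eqref{eq:libA}, so $\F_m\cup\J_m=\X\times[0,T_m]$. The inverse of $\Phi_m$ is $(x,\tau)\mapsto(\phi_{-\tau}(x-e_m(\tau)),\tau)$. Since $f$ is locally Lipschitz, this map is continuous and its domain is open in $\R^n\times[0,T_m]$. The set removed in the definition of $\J_m$ is thus relatively open, and $\J_m$ is relatively closed. The modes are integers, so the unions $\F$ and $\J$ are relatively closed too.

The flow map is continuous by \eqref{eq:law}. The balls in \eqref{eq:select} are closed, cover $\X_\U$, and form a locally finite family in $\X$. Hence $\mathbf M(\cdot,0)$ is outer semicontinuous, nonempty and locally bounded on $\X_\U$. Jumps leave $x$ unchanged and reset $\tau$, so they end in $\K$.

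\subsubsection{Proof of Lemma~\ref{lem:solutions}}
\textit{(i) Initial mode $0$.} Until its first jump, the solution is $\phi_t(x_0)$, which has no finite escape time. If it flows forever, case a) holds. Otherwise, by maximality and closedness of $\F_0$, its first interval of flow is some $[0,t_1]$ with $t_1\ge0$. The point $\xi:=\phi_{t_1}(x_0)$ lies in $\X_\U$, since at a point with $C\xi\notin\overline\U$ no jump is possible and the flow can be continued. By maximality the solution jumps, and the new mode $m$ satisfies $\xi\in\B_{\rho_m}(x_m)$.

By \eqref{eq:ghost} and $e_m(0)=0$, the flow from there is $(x,\tau)=\Phi_m(\xi,\tau)$ with $\tau=t-t_1$. This point lies in $\F_m\setminus\J_m$ for $\tau<T_m$. At $\tau=T_m$ it lies in $\J_m$, and no further flow is possible because $\dot\tau=1$. The solution therefore jumps to mode $0$, at $x=\phi_{T_m}(\xi)\in\mathcal N$. By the choice of $\mathcal N$, it then flows forever without meeting $\J_0$. This is case b).

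\textit{(ii) Initial mode $m\in\M$.} Flow takes place in the compact set $\F_m$ and lasts at most $T_m$. A point outside $\J_m$ has the form $\Phi_m(\xi,\tau)$ with $\xi\in\B^\circ_{2\rho_m}(x_m)$ and $\tau<T_m$, and by \eqref{eq:ghost} the flow can be continued from it. A maximal solution must therefore jump by time $T_m$, and the jump leads to $\X\times\{0\}\times\{0\}$.

\end{document}
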